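# Marginal Screening on Survival Data: The Sharp Trade-off between Dimension and Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many predictors can be screened by the maximally selected Koul–Susarla–Van Ryzin estimator before its Gaussian limit theory fails. Huang (2017) obtained the limit for a fixed number $p$ of predictors, a root-$n$ local model, and a censoring survival function bounded away from zero. We remove these three restrictions. Under independent censoring, continuous distributions, moment bounds and pairwise non-degeneracy, we prove a finite-sample approximation to the joint law of the selected predictor and its slope. For fixed survival and censoring distributions with square-integrable synthetic response $\tilde Y$, the approximation is uniformly valid over such models with at most $p$ conditionally sub-Gaussian predictors if and only if
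$$\ell\,E\big[\tilde Y^2\min\{1,|\tilde Y|\sqrt{\ell/n}\}\big]\to0,\qquad \ell=1+\log p .$$
When $\tilde Y$ has a finite third moment, this reads $\log p=o(n^{1/3})$. Heavier censoring can lower the exponent. The nonparametric bootstrap calibrates the screening test under the same conditions.

## Introduction

Genomic studies of survival record thousands of predictors on a few hundred patients, many of whom are censored. The lymphoma data of Rosenwald et al. (2002), as analyzed by Huang (2017), have 7399 features, 222 patients and 43% censoring. A screening test must then handle both a maximum over many predictors and the large weights attached to a few late failures. This work quantifies how the two difficulties interact.

Let $T$ be the log survival time and $\boldsymbol U=(U_1,\dots,U_p)^T$ the predictors. Consider the accelerated failure time model
$$T=\alpha_0+\boldsymbol U^T\boldsymbol\beta_0+\varepsilon,$$
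with $\varepsilon$ centered and uncorrelated with $\boldsymbol U$. We observe $n$ iid copies of $(X,\delta,\boldsymbol U)$, where $X=\min(T,C)$, $\delta=1(T\le C)$, and the censoring time $C$ has survival function $G_0$. Koul et al. (1981) (henceforth KSV) estimate the synthetic response $\tilde Y=\delta X/G_0(X)$ by $Y=\delta X/\hat G_n(X-)$, with $\hat G_n$ the Kaplan–Meier estimator. The screening statistic $\hat\theta_n$ is the slope of $Y$ on the predictor most correlated with it.

Building on McKeague and Qian (2015), Huang (2017, Theorems 1 and 2) found the non-regular limit of $\hat\theta_n$ and a consistent bootstrap; see also Huang et al. (2019). That theory takes $p$ fixed and requires $G_0(\tau)>0$ at the end of follow-up $\tau$, and diverging $p$ is left as an open problem. Huang et al. (2023) reached $\log p=o(n^{1/4})$ with a different statistic, a stabilized one-step estimator, assuming bounded predictors and again $G_0(\tau)>0$. Hill (2026) treats a maximum test with diverging $p$ for uncensored data.

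We solve the problem for $\hat\theta_n$ itself, and allow $G_0$ to vanish at the upper end of the support of $T$. Under conditions (A1)–(A3) below, one Lindeberg-type quantity bounds the approximation error, with no restriction on near-ties among the marginal associations. For conditionally sub-Gaussian predictors and fixed laws of $T$ and $C$, the resulting condition is necessary as well as sufficient for uniform validity. With $G_0(\tau)>0$ and $E|T|^3<\infty$, it extends the range of asymptotically exact screening tests from $\log p=o(n^{1/4})$ to $\log p=o(n^{1/3})$. In a Koziol–Green model with bounded positive outcome and censoring fraction $\varrho\in(1/3,1/2)$, the exact range is $\log p=o(n^{1-2\varrho})$.

Central limit theorems for finitely many Kaplan–Meier integrals with unbounded weights are known (Gill (1983), Stute (1996), Akritas (2000)), and we use the martingale approach of Gill and Akritas. For independent sums over rectangles, the theory begun by Chernozhukov et al. (2013) has recently been sharpened; see Lopes and Masini (2026), Chernozhukov and Chetverikov (2026), and arXiv:2612.39623. Bounded summands allow $\log p=o(n^{1/3})$. Under a correlation gap, self-normalized sums with $q\in(2,3]$ moments allow $\log p=o(n^{1-2/q})$ (Su and Zhao (2026), Chernozhukov and Chetverikov (2026)), which is the closest analogue of our threshold. Belloni and Oliveira (2018) and Su and Sun (2026) consider martingales, and Belloni et al. (2024) consider maximizers. In our problem the summands are dependent through $\hat G_n$, the weights are unbounded and poorly estimated where they are largest, and the events are not rectangles. The proofs use none of these high-dimensional theorems.

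Chapter 1 gives the approximation and the screening procedure, and Chapter 2 shows that the condition is sharp. A short conclusion follows. All proofs are in the supplementary materials.

# Chapter 1. Screening with diverging dimension and unbounded weights

The dimension $p$ and the law of $(T,C,\boldsymbol U)$ may depend on $n$. Write $F_0(t)=P(T>t)$, $G_0(t)=P(C>t)$ and $H_0=F_0G_0$. Let $V_j=\mathrm{Var}(U_j)\in(0,\infty)$ and $W_j=(U_j-EU_j)/\sqrt{V_j}$. Fix $\kappa>0$ and assume the following.

**(A1)** $C$ is independent of $(T,\boldsymbol U)$, $F_0$ is continuous, and $G_0$ is continuous and positive on $\{t:F_0(t)>0\}$.

**(A2)** $E[\tilde Y^2(1+W_j^2)+W_j^4]\le1/\kappa$ for all $j$.

Condition (A1) places no positive lower bound on $G_0$.

## 1 Maximally selected KSV estimator

Put $\mu=ET$, $c_j=E[TW_j]$ and $\vartheta_j=c_j/\sqrt{V_j}$, so that $\vartheta_j$ is the marginal slope. With $\mathbb P_n$ the empirical distribution, $S_j^2=\mathbb P_n(U_j-\mathbb P_nU_j)^2$ and $0/0=0$, define
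$$\hat\vartheta_j=\mathbb P_n(U_j-\mathbb P_nU_j)Y/S_j^2,\qquad \hat c_j=S_j\hat\vartheta_j .$$
Let $j_n=\arg\max_j|c_j|$ and $\hat j_n=\arg\max_j|\hat c_j|$, with ties going to the smallest index. The target and its estimator are $\theta_n=\vartheta_{j_n}$ and $\hat\theta_n=\hat\vartheta_{\hat j_n}$.

For integrable $\phi=\phi(T,\boldsymbol U)$, let $\bar\phi(s)=E[\phi\mid T>s]$. The Kaplan–Meier integral of $\phi$ has influence function
$$\mathcal I\phi=\frac{\delta\{\phi-\bar\phi(X)\}}{G_0(X)}+\int_{-\infty}^X\frac{d\bar\phi(s)}{G_0(s)}.\tag{1.1}$$
Let $\boldsymbol Z=(Z_j,Z_j')_{j\le p}$ be centered Gaussian with the joint covariance of the pairs
$$\Big(\mathcal I(TW_j)-\mu W_j-\tfrac12c_j(W_j^2-1),\ \ \mathcal I(TW_j)-\mu W_j-c_j(W_j^2-1)\Big).\tag{1.2}$$
The first component governs the selection, and the second governs the slope. Our non-degeneracy condition is the following.

**(A3)** $Z_j$, $Z_j'$ and $Z_j\pm Z_k$ $(k\ne j)$ all have variance at least $\kappa$.

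Integrating (1.1) over $C$ gives $E[\mathcal I\phi\mid T,\boldsymbol U]=\phi-E\phi$. Hence
$$\mathrm{Var}(Z_j\pm Z_k)\ge E[\mathrm{Var}(T\mid\boldsymbol U)(W_j\pm W_k)^2],$$
and similarly for $Z_j$ and $Z_j'$. So (A3) holds for some $\kappa$ if $\mathrm{Var}(T\mid\boldsymbol U)$ is bounded away from zero and $|\mathrm{Corr}(U_j,U_k)|$ is bounded away from one. No eigenvalue condition is needed.

## 2 Distribution of $\hat\theta_n$ without a local model

Call a function $B=B(T,\boldsymbol U)\ge1$ a *scale* if
$$E[\exp(W_j^2/B^2)\mid T,B]\le3\quad\text{for all }j.$$
The choice $B=\max(1,|W_1|,\dots,|W_p|)$ always works. A constant works when the $W_j$ are uniformly bounded, or uniformly sub-Gaussian given $T$. For any scale, set
$$\ell=1+\log p,\qquad\Xi=B(B+|\tilde Y|),\qquad\Lambda_n=\ell\,E\big[\Xi^2\min\{1,\Xi\sqrt{\ell/n}\}\big].$$

**Theorem 1.** *Suppose that (A1)–(A3) hold, and let*
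$$J=\arg\max_j|\sqrt n\,c_j+Z_j|,\qquad Q=Z'_J/\sqrt{V_J}+\sqrt n(\vartheta_J-\theta_n).$$
*There is a constant $A$, depending only on $\kappa$, such that for all $n$ and $p$,*
$$\sup_{\boldsymbol t\in[-\infty,\infty]^p}\Big|P\{\sqrt n(\hat\theta_n-\theta_n)\le t_{\hat j_n}\}-P(Q\le t_J)\Big|\le A\Lambda_n^{1/8}.$$

**Remark 1.** Equal $t_j$ give the Kolmogorov distance between $\sqrt n(\hat\theta_n-\theta_n)$ and $Q$. Taking $t_j=\pm\infty$ gives the total variation distance between $\hat j_n$ and $J$.

**Remark 2.** For fixed $p$, $\Lambda_n\to0$ whenever $\Xi^2$ is uniformly integrable. Under the local model $\boldsymbol\beta_0+\boldsymbol b_0/\sqrt n$, $Q$ then gives both cases of Theorem 1 of Huang (2017), with $\sqrt{V_j}Z_j'$ in the role of $M_j+\varphi_j(\mathbb L)$ there. If $\boldsymbol\beta_0\neq\boldsymbol 0$ and the most correlated predictor $j_0$ is unique, then $P(J=j_0)\to1$. If $\boldsymbol\beta_0=\boldsymbol 0$, then $\sqrt n\,c_j=\mathrm{Cov}(W_j,\boldsymbol U^T\boldsymbol b_0)$ and $Z_j-Z_j'\to0$ in probability.

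**Remark 3.** The proofs for this chapter use the response only as a function of $T$. They therefore also cover the restricted response $T\wedge\tau$ when $P(C\ge\tau)>0$, after resetting $C$ to $\infty$ on $\{C\ge\tau\}$.

## 3 Screening procedure

A superscript $*$ refers to the nonparametric bootstrap, with the Kaplan–Meier estimator recomputed in each resample. For $\boldsymbol a,\boldsymbol d\in\mathbb R^p$, define
$$\begin{aligned}
Q^*(\boldsymbol a,\boldsymbol d)&=\sqrt n(\hat\vartheta^*_j-\hat\vartheta_j)+d_j&&\text{at }j=\arg\max_k|a_k+\sqrt n(\hat c_k^*-\hat c_k)|,\\
Q(\boldsymbol a,\boldsymbol d)&=Z_j'/\sqrt{V_j}+d_j&&\text{at }j=\arg\max_k|a_k+Z_k|.
\end{aligned}$$
The pair $(\boldsymbol a,\boldsymbol d)$ plays the part of the known local parameter in Theorem 2 of Huang (2017). The choice $a_j=\sqrt n\,c_j$, $d_j=\sqrt n(\vartheta_j-\theta_n)$ gives $Q$. Under the null hypothesis $\theta_n=0$, both vectors vanish.

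**Theorem 2.** *Suppose that (A1)–(A3) hold. For all nonrandom $\boldsymbol a,\boldsymbol d$,*
$$E\sup_t\big|P^*\{Q^*(\boldsymbol a,\boldsymbol d)\le t\}-P\{Q(\boldsymbol a,\boldsymbol d)\le t\}\big|\le A\Lambda_n^{1/32},$$
*where $A$ depends only on $\kappa$. Consider the test that rejects when $\sqrt n\hat\theta_n$ lies outside the interval between the $\alpha/2$ and $1-\alpha/2$ bootstrap quantiles of $Q^*(\boldsymbol 0,\boldsymbol 0)$. If $\Lambda_n\to0$, its null rejection probability tends to $\alpha$.*

The test needs no pretest or double bootstrap. For uncensored data, calibration without a pretest was proposed by Belloni and Chernozhukov (2015) and Zhang and Laber (2015).

A small randomization removes (A3). Fix $s_0>0$, and let $\eta_j,\eta_j^*$ be iid $N(0,s_0^2)$, independent of everything else. Put $\check c_j=\hat c_j+\eta_j/\sqrt n$. Let $\hat u_\alpha$ be the $1-\alpha$ quantile, given the data, of $\max_j|\sqrt n(\hat c_j^*-\hat c_j)+\eta_j^*|$.

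**Corollary 1.** *Suppose that (A1) and (A2) hold and $\Lambda_n\to0$. Whatever the correlations among the predictors,*
$$P\{\sqrt n\max_j|\check c_j-c_j|\le\hat u_\alpha\}\to1-\alpha,\qquad \hat u_\alpha=O_p(\sqrt\ell).$$

Thus rejecting when $\sqrt n\max_j|\check c_j|>\hat u_\alpha$ gives asymptotic size $\alpha$, and power tending to one if $\sqrt{n/\ell}\,\max_j|c_j|\to\infty$.

# Chapter 2. Sharpness of the condition

In this chapter $F_0$ and $G_0$ are fixed, satisfy the requirements of (A1), and have $ET^2<\infty$. Define
$$\Lambda_n^0(p)=\ell\,E\big[\tilde Y^2\min\{1,|\tilde Y|\sqrt{\ell/n}\}\big].$$
Fix $B_0\ge2$. Consider all models with these $F_0,G_0$ and at most $p$ predictors that satisfy (A1)–(A3) and admit the constant scale $B_0$. Let $D_n(p)$ be the supremum over these models of the Kolmogorov distance between $\sqrt n(\hat\theta_n-\theta_n)$ and $Q$.

**Theorem 3.** *(a) Suppose that $E\tilde Y^2<\infty$ and that $\kappa$ is sufficiently small, depending on $F_0$ and $G_0$. For every sequence $p_n$,*
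$$D_n(p_n)\to0\quad\Longleftrightarrow\quad\Lambda_n^0(p_n)\to0 .$$
*Necessity holds even if the supremum is restricted to null models with uncorrelated predictors bounded by 2.*

*(b) Suppose that $E\tilde Y^2=\infty$. Then $\sqrt n\hat\theta_n$ is not tight, even for one Rademacher predictor independent of $(T,C)$.*

**Example.** Let $T$ take values in a compact subinterval of $(0,\infty)$, and let $G_0=F_0^{\varrho/(1-\varrho)}$. This is the Koziol–Green model with $P(\delta=0)=\varrho\in(0,1)$. Here $G_0=H_0^\varrho$, and $H_0(X)$ is uniform and independent of $\delta$, so $P(\tilde Y>y)\asymp y^{-1/\varrho}$ as $y\to\infty$. Integrating this tail gives the following ranges.

| Censoring fraction | Exact range of the Gaussian approximation |
|---|---|
| $\varrho<1/3$ | $\log p=o(n^{1/3})$ |
| $\varrho=1/3$ | $\log p=o\{n^{1/3}(\log n)^{-2/3}\}$ |
| $1/3<\varrho<1/2$ | $\log p=o(n^{1-2\varrho})$ |
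| $\varrho\ge1/2$ | fails at $p=1$ |

The weights $1/G_0(T)$ are unbounded in every row.

## Conclusion

We have found the joint condition on dimension and censoring under which the maximally selected KSV estimator follows its Gaussian limit theory, and have shown that the bootstrap works throughout that range. Necessity concerns the Gaussian approximation, uniformly over conditionally sub-Gaussian designs. It does not exclude other calibrations beyond the threshold. The exponents $1/8$ and $1/32$ are not claimed to be optimal, and we make no efficiency comparison with one-step estimators. Censoring that depends on the predictors is not covered.

## Bibliography

(2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

(2026). High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623.

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli*, 6:1109–1120.

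Belloni, A. and Chernozhukov, V. (2015). Comment on McKeague and Qian (2015). *J. Amer. Statist. Assoc.*, 110(512).

Belloni, A., Fang, E. X., and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.*, 18:38–62.

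Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.*, 31:1660–1686.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.*, 11:49–58.

Hill, J. B. (2026). A high dimensional wild bootstrap max-test for detecting the presence of significant predictors. arXiv:2604.27813.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 23:169–192.

Huang, T.-J. (2017). *Marginal Screening on Survival Data*. PhD thesis, Columbia University.

Huang, T.-J., Luedtke, A., and McKeague, I. W. (2023). Efficient estimation of the maximal association between multiple predictors and a survival outcome. *Ann. Statist.*, 51. arXiv:2112.10996.

Huang, T.-J., McKeague, I. W., and Qian, M. (2019). Marginal screening for high-dimensional predictors of survival outcomes. *Statist. Sinica*, 29:2105–2139.

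Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11:286–295.

Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Ann. Statist.*, 9:1276–1288.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Mauro, D. (1985). A combinatoric approach to the Kaplan–Meier estimator. *Ann. Statist.*, 13:142–149.

McKeague, I. W. and Qian, M. (2015). An adaptive resampling test for detecting the presence of significant predictors. *J. Amer. Statist. Assoc.*, 110:1422–1433.

Rosenwald, A., Wright, G., Chan, W. C., et al. (2002). The use of molecular profiling to predict survival after chemotherapy for diffuse large-B-cell lymphoma. *N. Engl. J. Med.*, 346:1937–1947.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.*, 23:461–471.

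Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

Zhang, Y. and Laber, E. B. (2015). Comment on McKeague and Qian (2015). *J. Amer. Statist. Assoc.*, 110(512).

# Supplementary Materials

The symbol $\lesssim$ hides a constant depending only on $\kappa$, and $A$ denotes such a constant. We write $\|\cdot\|$ for the maximum norm and $\|v\|_{\psi_1}=\inf\{a>0:Ee^{|v|/a}\le2\}$.

Let $\omega(z)=\min(z^2,z^3)$ for $z\ge0$. Then $\omega(az)\le a^3\omega(z)$ for $a\ge1$, and $\omega(z+z')\le8\{\omega(z)+\omega(z')\}$. Put $\Lambda(\nu)=nE\omega(\nu\Xi/\sqrt n)$, so that $\Lambda_n=\Lambda(\sqrt\ell)$. Since $\Xi\ge1$,
$$\nu\ge1\text{ and }\Lambda(\nu)<1\quad\Longrightarrow\quad\nu^3/\sqrt n\le\Lambda(\nu).\tag{S.1}$$

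## Proof for Theorem 1

Lemmas 1 and 2 reduce the selection event to functions that are smooth at scale $1/\sqrt\ell$. Lemmas 3–5 write the estimator as an exact martingale in time and control its jumps. Lemma 6 compares this martingale with a Gaussian vector, without replacing $\hat G_n$ by an iid expansion. Lemma 7 passes to the slopes. Two bootstrap samples are carried along for use in Theorem 2.

Let $\Phi_k(z)=|z|^ke^{|z|}$. Let $\mathcal H_\nu$ consist of the $C^3$ functions $h:\mathbb R^d\to[-1,1]$ for which there are probability vectors $\pi(x)$, measurable in $x$, with
$$|\partial_v^kh(x+tv)|\le\sum_m\pi_m(x)\Phi_k(\nu v_m)\qquad(k=1,2,3;\ \ x,v\in\mathbb R^d;\ \ 0\le t\le1).$$
Here $\partial_v$ is the directional derivative. Shrinking $v$ to zero shows that
$$|\partial_v^kh(x)|\le\sum_m\pi_m(x)|\nu v_m|^k.\tag{S.2}$$
In particular, $h$ is $\nu$-Lipschitz for $\|\cdot\|$. For random vectors, set $d_\nu(\xi,\xi')=\sup_{h\in\mathcal H_\nu}|Eh(\xi)-Eh(\xi')|$.

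Fix a nonincreasing $C^3$ function $g$ equal to 1 on $[-\infty,0]$ and to 0 on $[1,\infty]$. For thresholds $t_m\in[-\infty,\infty]$, define
$$q_m(x)=\frac{e^{\nu x_m}}{\sum_le^{\nu x_l}},\qquad\Psi_{\boldsymbol t}(x,y)=\sum_mq_m(x)\,g\{\nu(y_m-t_m)\}.$$
Such exponential weights were used in Lindeberg arguments by Chatterjee (2005) and Chernozhukov et al. (2013).

**Lemma 1.** *(i) $\mathcal H_\nu$ is closed under sign change, translation and averaging. Composition with an affine map whose absolute row sums are at most $a$ takes it into $\mathcal H_{a\nu}$. A product of two members lies in $\mathcal H_{8\nu}$.*

*(ii) $\Psi_{\boldsymbol t}\in\mathcal H_{A\nu}$.*

*(iii) Let $h\in\mathcal H_\nu$, and let every coordinate of the random vectors $v,v'$ have $\psi_1$-norm at most $z/\nu$. For each fixed $x$,*
$$E|h(x+v)-h(x)|\lesssim z,\qquad E|\partial_v\partial_{v'}h(x)|\lesssim z^2,$$
$$E\big|h(x+v)-h(x)-\partial_vh(x)-\tfrac12\partial_v^2h(x)\big|\lesssim\omega(z).$$

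*Proof.* (i) The first claim is immediate, and the second follows from convexity of $\Phi_k$ and $\Phi_k(0)=0$. For products, use Leibniz's rule with $\Phi_i(z)\Phi_j(z')\le\Phi_{i+j}(2z)+\Phi_{i+j}(2z')$ and $2^{k+1}\Phi_k(2z)\le\Phi_k(8z)$.

(ii) We have $\partial_vq_m=\nu q_m(v_m-\sum_lq_lv_l)$. Repeated differentiation and Hölder's inequality bound the $k$th derivative in direction $(v,v')$ by $A\sum_mq_m(|\nu v_m|^k+|\nu v_m'|^k)$, with $q_m$ evaluated at the point of differentiation. By Jensen's inequality,
$$q_m(x+tv)\le q_m(x)\sum_lq_l(x)e^{|\nu v_m|+|\nu v_l|}.$$
Finally, $(|a|^k+|a'|^k)e^{|a|+|b|}\le2\{\Phi_k(2a)+\Phi_k(2a')+\Phi_k(2b)\}$. Constant factors are absorbed by enlarging $\nu$.

(iii) The second bound follows from (S.2) and polarization. If $z\le1/2$, then $E\Phi_k(\nu v_m)\lesssim z^k$, and Taylor's theorem gives the other two. If $z>1/2$, use $|h|\le1$ and (S.2) term by term. □

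**Lemma 2.** *Let $(\xi_m,\xi_m')_{m\le2p}$ be Gaussian with arbitrary means and variances $\lesssim1$. Suppose that $\mathrm{Var}(\xi_m')\gtrsim1$ and $\mathrm{Var}(\xi_m-\xi_l)\gtrsim1$ for $m\ne l$. Let $\nu=L\sqrt\ell$ with $L\ge1$. For each $\boldsymbol t$ there are functions $h^\pm$, with $h^\pm/2\in\mathcal H_{A\nu}$, such that*
$$h^-(x,y)\le1(y_m\le t_m)\le h^+(x,y)\quad\text{whenever }x_m=\max_lx_l,$$
*and $E(h^+-h^-)(\xi,\xi')\lesssim1/L$.*

*Proof.* Let $\Theta=1-\sum_mq_m^2=\sum_{m\ne l}q_mq_l$. This is a function of the form $\Psi$ on pairs $(m,l)$, with scores $x_m+x_l$ and infinite thresholds, so $\Theta\in\mathcal H_{A\nu}$. At a maximizer $m$ we have $1-q_m\le\Theta$. Hence $h^+=\Psi_{\boldsymbol t}+\Theta$ and $h^-=\Psi_{\boldsymbol t-1/\nu}-\Theta$ give the required sandwich.

Gaussian integration by parts yields the overlap identity familiar from spin glasses (Talagrand (2011)); a related use appears in arXiv:2612.26982. It reads
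$$E\sum_mq_m(\xi)(\xi_m-E\xi_m)=\frac\nu2E\sum_{m,l}q_mq_l\mathrm{Var}(\xi_m-\xi_l).$$
The left side is at most $E\|\xi-E\xi\|\lesssim\sqrt\ell$, so $E\Theta\lesssim1/L$.

Write $g_m$ and $g_m'$ for $g$ and $g'$ at $\nu(\xi_m'-t_m)$. A second integration by parts gives
$$E\sum_mq_mg_m(\xi_m'-E\xi_m')=\nu E\sum_mq_mg_m'\mathrm{Var}(\xi_m')+\nu E\sum_{m\ne l}q_mq_lg_m\mathrm{Cov}(\xi_m',\xi_m-\xi_l).$$
As $g'\le0$, it follows that $\nu E\sum_mq_m|g_m'|\lesssim\sqrt\ell+\nu E\Theta\lesssim\sqrt\ell$, uniformly in $\boldsymbol t$. This bounds the derivative of $s\mapsto E\Psi_{\boldsymbol t+s}$. Therefore $E(\Psi_{\boldsymbol t}-\Psi_{\boldsymbol t-1/\nu})\lesssim1/L$. □

We now set up the martingales. Let $O_i=(X_i,\delta_i,B_i,\boldsymbol U_i)$ have law $P$, and let $\mathcal F_t$ be the filtration that reveals $O_i$ at time $X_i$. By (A1), $H_0$ is continuous. In integrals over a point $o$, the letter $s$ denotes its time coordinate. The compensated point measure of subject $i$ is
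$$\mathbb M_i(do)=1(O_i\in do)-1(X_i\ge s)\,P(do)/H_0(s).$$

A *weight vector* $w$ has nonnegative integer entries summing to $n$. Let $\hat F_w$ and $\hat G_w$ be the Kaplan–Meier survival functions of the sample containing $w_i$ copies of subject $i$. Put $R_w(s)=\sum_iw_i1(X_i\ge s)$ and $n_s=nH_0(s)$. Since $\hat F_w(s-)\hat G_w(s-)=R_w(s)/n$, whenever $R_w(s)>0$ we have
$$r_w(s):=\frac{G_0(s)}{\hat G_w(s-)}=\frac{\hat F_w(s-)}{F_0(s)}\cdot\frac{n_s}{R_w(s)}.\tag{S.3}$$
Terms with $w_i=0$ are omitted from all sums.

**Lemma 3.** *Let $\phi(T,\boldsymbol U)$ and $\chi(\boldsymbol U)$ be integrable. If $R_w(t)>0$, then*
$$\frac1n\sum_{X_i\le t}\frac{w_i\delta_i\phi_i}{\hat G_w(X_i-)}+\hat F_w(t)\bar\phi(t)=E\phi+\frac1n\sum_iw_i\int_{s\le t}r_w(s)\frac{\delta\{\phi-\bar\phi(s)\}}{G_0(s)}\,d\mathbb M_i,\tag{S.4}$$
$$\chi_i1(X_i\le t)+\bar\chi(t)1(X_i>t)=E\chi+\int_{s\le t}\{\chi-\bar\chi(s)\}\,d\mathbb M_i.\tag{S.5}$$
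*If $\phi\ge0$ and $w$ is nonrandom, then*
$$E\,\frac1n\sum_i\frac{w_i\delta_i\phi_i}{\hat G_w(X_i-)}\le E\phi.\tag{S.6}$$

*Proof.* Both sides of (S.4) tend to $E\phi$ as $t\to-\infty$. At $X_i$, both jump by $w_i\delta_i\hat F_w(X_i-)\{\phi_i-\bar\phi(X_i)\}/R_w(X_i)$. The quotient rule gives
$$d\bar\phi(s)=-E[\delta\{\phi-\bar\phi(s)\};X\in ds]/H_0(s),\tag{S.7}$$
so between jumps both sides change by $\hat F_w\,d\bar\phi$. This proves (S.4). The proof of (S.5) is the same, because $\bar\chi(s)=E[\chi\mid X>s]$.

For (S.6), stop (S.4) at the largest $X_i$ with $w_i>0$ and take expectations. Drop the nonnegative term $\hat F_w\bar\phi$, and let $t$ increase to the endpoint of $F_0$. (For unit weights and functions of $T$, the inequality is due to Mauro (1985).) □

Let $w^0=(1,\dots,1)$, and let $w^1,w^2$ be nonrandom weight vectors with
$$n^{-1}\textstyle\sum_i(w_i^a)^4\le16.\tag{S.8}$$
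A subscript $a\in\{0,1,2\}$ stands for $w^a$. Define $\Gamma_{ab}=n^{-1}\sum_iw_i^aw_i^b$ and
$$\rho_{ab}(t)=\frac1{n_t}\sum_iw_i^aw_i^b1(X_i>t)-\Gamma_{ab},\qquad\gamma_a(t)=\frac{\hat F_a(t)}{F_0(t)}-1 .$$
For $1\le K<n$, put
$$t_K=\sup\{t:n_t\ge K\},\qquad\epsilon(t)=\tfrac12\min\{1,(K/n_t)^{2/5}\},$$
$$\sigma=t_K\wedge\inf\{t:\max_{a,b}(|\rho_{ab}(t)|\vee|\gamma_a(t)|)>\epsilon(t)\},\qquad\mathcal E=\{\sigma=t_K\}.$$
By (S.3), for $s\le\sigma$,
$$|\rho_{ab}(s-)|\le\epsilon(s),\quad\tfrac12\le R_a(s)/n_s\le\tfrac32,\quad\tfrac13\le r_a(s)\le3,\quad|r_a(s)-1|\le4\epsilon(s).\tag{S.9}$$
Almost surely, none of these processes jumps at $t_K$.

**Lemma 4.** *Under (A1), $P(\mathcal E^c)\le A/K$ for an absolute constant $A$.*

*Proof.* Each $\rho_{ab}$ is a martingale with $E\rho_{ab}(t)^2\le16/n_t$. Apply (S.4) with $\phi=1(T>t_K)/F_0(t_K)$. For $t\le\sigma$ it gives
$$\gamma_a(t)=-\sum_iw_i^a\int_{s\le t}\frac{1+\gamma_a(s-)}{R_a(s)}\,\delta\,d\mathbb M_i .$$
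By (S.9) and the martingale isometry,
$$E\gamma_a(t\wedge\sigma)^2\lesssim\int_{-\infty}^t\frac{-dH_0}{nH_0^2}\le\frac1{n_t}.$$
If $\sigma<t_K$ and $2^mK\le n_\sigma<2^{m+1}K$, one of the stopped martingales reaches $2^{-1-2(m+1)/5}$ in absolute value while $n_t\ge2^mK$. Doob's inequality bounds the total probability by a constant times $\sum_{m\ge0}2^{4m/5}/(2^mK)$. □

From now on, take $\phi=T(1,W_1,\dots,W_p)$ and $\chi=(W_j,W_j^2-1)_{j\le p}$. Define the vectors
$$f=\Big(\frac{\delta\phi}{G_0(X)},\ \chi\Big),\qquad\zeta=\Big(\frac{\delta\{\phi-\bar\phi(X)\}}{G_0(X)},\ \chi-\bar\chi(X)\Big)$$
in $\mathbb R^{3p+1}$, and let $\Sigma=E\zeta\zeta^T$. By (S.5) and (S.7), $\int\zeta\,d\mathbb M_i=(\mathcal I\phi,\chi)(O_i)$. By the martingale isometry, $\Sigma$ is the covariance of $(\mathcal I\phi,\chi)$; it is finite by the next lemma. Write $\mathcal A\xi(s)=E[\xi\mid X>s]$ and $\Xi'=\Xi+\mathcal A\Xi(X)$.

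**Lemma 5.** *Under (A1) and (A2), $\max_m\Sigma_{mm}\lesssim1$. If $E\Xi^2<\infty$, then given $(X,\delta,B)$ each coordinate of $\zeta$ has $\psi_1$-norm $\lesssim\Xi'$, and $E\omega(a\Xi')\lesssim E\omega(a\Xi)$ for all $a>0$.*

*Proof.* Since $H_0(X)$ is uniform, Hardy's inequality gives $E\{\mathcal A\xi(X)\}^2\le4E\xi^2$, as in Efron and Johnstone (1990). We have $\mathcal Af=(\bar\phi/G_0,\bar\chi)$, so $|\zeta_m|\le|f_m|+|\mathcal Af_m(X)|$. Thus $\Sigma_{mm}\le9Ef_m^2\lesssim1$.

Independence of $C$ and the definition of a scale give $E[\exp(W_j^2/B^2)\mid X,\delta,B]\le3$. Hence the conditional $\psi_1$-norm of $f_m$ is $\lesssim\Xi$, and $|\mathcal Af_m|\lesssim\mathcal A\Xi$. This proves the second claim.

For the last claim, let $u(z)=\omega(az)^{1/2}$, so that $u(z)/z$ is nondecreasing. If $\xi\ge0$ has mean $m>0$, then $E[\xi1(\xi\ge m/2)]\ge m/2$, and therefore $Eu(\xi)\ge u(m/2)$. Applied conditionally on $X>s$, this gives $u(\mathcal A\Xi/2)\le\mathcal A\{u(\Xi)\}$. Hardy's inequality now yields $E\omega\{a\mathcal A\Xi(X)\}\le32E\omega(a\Xi)$. □

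Let $\hat f_a$ be the $w^a$-weighted sample mean of $f$, with $G_0(X_i)$ replaced by $\hat G_a(X_i-)$. Put $M_a=\sqrt n(\hat f_a-Ef)$ and $M=(M_0,M_1,M_2)$.

**Lemma 6.** *Under (A1), (A2) and (S.8), for $\nu\ge1$,*
$$d_\nu\{M,N(0,\Gamma\otimes\Sigma)\}\lesssim\Lambda(\nu)^{1/5}.$$

*Proof.* We may assume $\lambda:=\Lambda(\nu)<1$. Take $K=\lambda^{-1/5}$, which lies in $(1,n)$ by (S.1). Put $z=\nu\Xi'/\sqrt n$. Lemma 5 gives $nE\omega(z)\lesssim\lambda$. Uniformity of $H_0(X)$ gives $nE\epsilon(X)^3\le K$. Splitting at $z=1$ and using Hölder's inequality, we get for $k=1,2$
$$nE[z^k\epsilon(X)^{3-k}]\lesssim\lambda+\lambda^{k/3}K^{1-k/3}\lesssim\lambda^{1/5}.\tag{S.10}$$
This inequality will control both the error in the estimated weights and the contribution of the last few observations.

Let $\zeta_a$ be $\zeta$ with its first $p+1$ coordinates multiplied by $r_a(s)$. Define
$$\Delta_i=n^{-1/2}(w_i^a\zeta_a)_{a=0,1,2},\qquad N_t=\sum_i\int_{s\le t\wedge\sigma}\Delta_i\,d\mathbb M_i .$$
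Fix $h\in\mathcal H_\nu$. For $t\le t_K$, let $h_t(x)=Eh(x+\mathcal Z_t)$, where $\mathcal Z_t$ is centered Gaussian with covariance $\Gamma\otimes E[\zeta\zeta^T1(t<X\le t_K)]$. Then $h_t\in\mathcal H_\nu$ and $h_{t_K}=h$.

*Step 1: observations after $t_K$.* On $\mathcal E$, Lemma 3 shows that $(M_a-N_{\sigma,a})/\sqrt n$ equals the part of $\hat f_a$ coming from $X_i>t_K$, minus
$$\big(\hat F_a(t_K)\bar\phi(t_K),\ n^{-1}R_a(t_K)\bar\chi(t_K)\big).$$
On $\mathcal E$, the $m$th coordinate of this vector is at most $\frac32|E[f_m1(X>t_K)]|\lesssim E[\Xi1(X>t_K)]$ in absolute value.

Condition on $\mathcal F_{t_K}$ and on all $(X_i,\delta_i,B_i)$. This fixes $\mathcal E$, $N_\sigma$ and the Kaplan–Meier weights. Each $\boldsymbol U_i$ with $X_i>t_K$ retains its law given $(X_i,\delta_i,B_i)$. So on $\mathcal E$ the coordinates of $M-N_\sigma$ have conditional $\psi_1$-norm
$$\lesssim n^{-1/2}\sum_a\sum_{X_i>t_K}w_i^a\Big\{\frac{\delta_i|T_i|B_i}{\hat G_a(X_i-)}+B_i^2\Big\}+\sqrt n\,E[\Xi1(X>t_K)].$$
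By (S.6), applied to $|T|B1(T>t_K)$, this bound has expectation $\lesssim\sqrt nE[\Xi1(X>t_K)]$. Note that $\epsilon=1/2$ beyond $t_K$. Lemma 1(iii), Lemma 4 and (S.10) with $k=1$ therefore give
$$|Eh(M)-Eh_\sigma(N_\sigma)|\lesssim1/K+nE[z1(X>t_K)]\lesssim\lambda^{1/5}.$$

*Step 2: the martingale.* The function $h_t$ solves the backward heat equation associated with the covariance of $\mathcal Z_t$, and $N$ has paths of finite variation. The chain rule and compensation of the jumps give
$$\begin{aligned}
Eh_\sigma(N_\sigma)-h_{-\infty}(0)=E\int_{s\le\sigma}\Big[&\sum_i\frac{1(X_i\ge s)}{H_0(s)}\big\{h_s(N_{s-}+\Delta_i)-h_s(N_{s-})-\partial_{\Delta_i}h_s(N_{s-})\big\}\\
&-\tfrac12\big\langle\nabla^2h_s(N_{s-}),\Gamma\otimes\zeta\zeta^T\big\rangle\Big]P(do).
\end{aligned}$$
All terms are integrable, because $h_s$ has bounded derivatives and $\zeta$ is square-integrable.

For a fixed sample, $N_{s-}$, $h_s$ and $r_a(s)$ depend on $o$ only through $s$. We may thus integrate first over the predictor coordinate of $o$, given its other coordinates, and apply Lemmas 1(iii) and 5.

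Replace each expression in braces by $\frac12\partial^2_{\Delta_i}h_s(N_{s-})$. Since $P(X_i\ge s)=H_0(s)$, the total cost is
$$\lesssim\sum_i\max_a(w_i^a)^3\,E\omega(z)\lesssim\lambda .$$
The matrix $\sum_i1(X_i\ge s)\Delta_i\Delta_i^T/H_0(s)$ has $(a,b)$ block $\{\Gamma_{ab}+\rho_{ab}(s-)\}\zeta_a\zeta_b^T$. By (S.9), its difference from $\Gamma\otimes\zeta\zeta^T$ is a sum of boundedly many terms $O\{\epsilon(s)\}\,vv'^T$, where the entries of $v,v'$ are coordinates of $\zeta$ or zeros. The remaining cost is therefore $\lesssim nE[z^2\epsilon(X)]\lesssim\lambda^{1/5}$, by (S.10) with $k=2$.

*Step 3: the omitted variance.* For centered Gaussian vectors with covariances $\Sigma_0$ and $\Sigma_1$, interpolation bounds the difference of the expectations of $h$ by
$$\tfrac12\sup_x|\langle\nabla^2h(x),\Sigma_1-\Sigma_0\rangle|.\tag{S.11}$$
Hence $h_{-\infty}(0)$ differs from the expectation under $N(0,\Gamma\otimes\Sigma)$ by $\lesssim nE[z^21(X>t_K)]\lesssim\lambda^{1/5}$. □

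Define
$$\hat{\boldsymbol Z}=\sqrt n\big(\hat c_j-c_j,\ \sqrt{V_j}(\hat\vartheta_j-\vartheta_j)\big)_{j\le p},\qquad\boldsymbol Z^*=\sqrt n\big(\hat c^*_j-\hat c_j,\ \sqrt{V_j}(\hat\vartheta^*_j-\hat\vartheta_j)\big)_{j\le p}.$$
Let $\boldsymbol Z^{**}$ come from a second bootstrap sample, independent of the first given the data.

**Lemma 7.** *Suppose that (A1) and (A2) hold, and let $\nu=L\sqrt\ell$ with $L\ge1$. The $d_\nu$-distance from $(\hat{\boldsymbol Z},\boldsymbol Z^*,\boldsymbol Z^{**})$ to three independent copies of $\boldsymbol Z$ is $\lesssim(L^3\Lambda_n)^{1/5}+1/L$.*

*Proof.* We may assume that $\lambda=\Lambda(\nu)\le L^3\Lambda_n$ is below a small constant. Let $w^1,w^2$ be the multinomial bootstrap counts, and put
$$\Gamma^0=\begin{pmatrix}1&1&1\\1&2&1\\1&1&2\end{pmatrix}.$$
We have $E(w_i^a)^4\le15$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so $\mathrm{Var}\sum_i(w_i^a)^k\lesssim n$ for $k=2,4$. Given $w^2$, the sum $\sum_iw_i^1w_i^2$ has mean $n$ and variance at most $\sum_i(w_i^2)^2$. Thus (S.8) fails with probability $\lesssim1/n$, and $E\max_{a,b}|\Gamma_{ab}-\Gamma^0_{ab}|\lesssim n^{-1/2}$.

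Apply Lemma 6 given the counts. By (S.11), (S.2) and $\Sigma_{mm}\lesssim1$, replacing $\Gamma$ by $\Gamma^0$ costs $\lesssim\nu^2/\sqrt n\le\lambda$. So for $\mathcal Z\sim N(0,\Gamma^0\otimes\Sigma)$ and any fixed $A\ge1$,
$$d_{A\nu}(M,\mathcal Z)\lesssim\lambda^{1/5}.\tag{S.12}$$

Next let $S(x)=\sum_m2\cosh(\nu x_m)$. By Lemma 1, $S/(S+e^{3\nu^2})\in\mathcal H_{A\nu}$. This function is at least $1/2$ when $\|x\|\ge3\nu$, and at most $24pe^{-2\nu^2}\lesssim1/L$ when $\|x\|\le\nu$. Since $E\|\mathcal Z\|\lesssim\sqrt\ell$, (S.12) gives
$$P(\|M\|>3\nu)\lesssim\lambda^{1/5}+1/L .$$

Let $(m_1,\dots,m_4)$ be the coordinates of $\hat f_a$ that estimate $E(T,TW_j,W_j,W_j^2-1)=(\mu,c_j,0,0)$. The corresponding estimates of $c_j$ and $\sqrt{V_j}\vartheta_j$ are
$$\frac{m_2-m_1m_3}{(1+m_4-m_3^2)^{1/2}}\quad\text{and}\quad\frac{m_2-m_1m_3}{1+m_4-m_3^2}.$$
Their gradients at the true value are the coefficients in (1.2), and $|\mu|,|c_j|\lesssim1$ by (A2).

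On $\{\|M\|\le3\nu\}$, the triple $(\hat{\boldsymbol Z},\boldsymbol Z^*,\boldsymbol Z^{**})$ therefore equals this linear map applied to $(M_0,M_1-M_0,M_2-M_0)$, up to an error of norm $\lesssim\nu^2/\sqrt n$. The error changes $h\in\mathcal H_\nu$ by $\lesssim\nu^3/\sqrt n\le\lambda$. The same three contrasts of $\mathcal Z$ are independent $N(0,\Sigma)$ vectors. Now apply (S.12) and Lemma 1(i). □

To finish the proof of Theorem 1, assume $\Lambda_n<1$ and take $L=\Lambda_n^{-1/8}$. Apply Lemma 2 with indices $m=(j,\pm)$ and
$$\xi_m=\pm(\sqrt n\,c_j+Z_j),\qquad\xi_m'=Z_j',$$
using the thresholds $\sqrt{V_j}\{t_j-\sqrt n(\vartheta_j-\theta_n)\}$. Its hypotheses hold by (A3) and Lemma 5. Evaluated at $\hat{\boldsymbol Z}$ and at $\boldsymbol Z$, the functions $h^\pm$ sandwich the indicators of the two events in the theorem. By Lemma 7, with $L$ replaced by $AL$, the two probabilities differ by $\lesssim(L^3\Lambda_n)^{1/5}+1/L=2\Lambda_n^{1/8}$. □

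## Proof for Theorem 2 and Corollary 1

Keep $L=\Lambda_n^{-1/8}>1$ and $\nu=L\sqrt\ell$. We use the two-copy argument of Hoeffding (1952). For $h\in\mathcal H_{A\nu}$, Lemmas 1(i) and 7 give
$$E\{E^*h(\boldsymbol Z^*)-Eh(\boldsymbol Z)\}^2=E[h(\boldsymbol Z^*)h(\boldsymbol Z^{**})]-2Eh(\boldsymbol Z^*)Eh(\boldsymbol Z)+\{Eh(\boldsymbol Z)\}^2\lesssim1/L .$$
Apply this to the functions of Lemma 2, with $\xi_m=\pm(a_j+Z_j)$ and $\xi'_m=Z_j'$. For each fixed $t$, the two distribution functions in Theorem 2 then differ by $\lesssim L^{-1/2}$ in $L^1$.

The law of $Q(\boldsymbol a,\boldsymbol d)$ is continuous, because each $Z_j'$ is non-degenerate. Evaluate at its quantiles of orders $1/k,\dots,(k-1)/k$. By monotonicity, the expected supremum is $\lesssim1/k+kL^{-1/2}$. Taking $k=\lceil L^{1/4}\rceil$ proves the bound.

Under the null, the distribution functions of $\sqrt n\hat\theta_n$ and of its bootstrap version are both uniformly close to the continuous distribution function of $Q(\boldsymbol 0,\boldsymbol 0)$. For each small $\eta>0$, with probability tending to one, a bootstrap quantile of order $u$ lies between the quantiles of $Q(\boldsymbol0,\boldsymbol0)$ of orders $u\pm\eta$. Letting $\eta\downarrow0$ shows that the rejection probability tends to $\alpha$.

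For Corollary 1, note that Lemma 7 does not use (A3). By Lemma 1(i), adding independent noise does not increase $d_\nu$. Lemma 2 applies to $\xi_m=\xi_m'=\pm(Z_j+\eta_j)$, with constants now depending also on $s_0$. The preceding arguments show that the law of $\sqrt n\max_j|\check c_j-c_j|$ and its bootstrap version both approach the law of $\max_j|Z_j+\eta_j|$ in Kolmogorov distance. That law is continuous and has mean $O(\sqrt\ell)$, which gives both claims. □

## Proof for Theorem 3

Sufficiency in (a) follows from Theorem 1. Indeed, $\Lambda_n$ is at most a constant times $\Lambda_n^0+n\omega(\sqrt{\ell/n})$. Since $P(\tilde Y\ne0)>0$, we also have
$$n\omega(\sqrt{\ell/n})=O(\Lambda_n^0).\tag{S.13}$$
For necessity, Lemma 8 compares the estimated and true weights, and Lemma 9 computes the conditional law of $\hat\theta_n$. We then compare three designs. Independent skewed coordinates are a standard source of lower bounds for Gaussian approximation; see Fang and Koike (2021).

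**Lemma 8.** *Let $r_i=G_0(X_i)/\hat G_n(X_i-)$, so that $Y_i=r_i\tilde Y_i$. Then $\max_ir_i$, $\max_ir_i^{-1}$ and $\sum_i|r_i-1|^3$ are $O_p(1)$.*

*Proof.* Fix $K$ and work on $\mathcal E$ with unit weights. Subjects with $X_i\le t_K$ are handled by (S.9) and $nE\epsilon(X)^3\le K$. At most $3K/2$ subjects remain. For these, $H_0=F_0G_0$ and its empirical counterpart give
$$\frac{nH_0(\max_lX_l)}K\le\frac{G_0(X_i)}{G_0(t_K)}\le1,\qquad1\le\frac{\hat G_n(t_K-)}{\hat G_n(X_i-)}\le\frac{3K}2 .$$
Moreover, $nH_0(\max_lX_l)$ converges in law to a standard exponential variable. Let $K\to\infty$ and use Lemma 4. □

*Proof of (b).* Write $\bar Y=\mathbb P_nY$. By Lemma 8 and the law of large numbers, $\bar Y=O_p(1)$ and $\mathbb P_n(Y-\bar Y)^2\to\infty$ in probability. Since $S_1^2\le1$,
$$\sqrt n|\hat\theta_n|\ge\Big|n^{-1/2}\sum_i(Y_i-\bar Y)U_{i1}\Big| .$$
By the Paley–Zygmund inequality, the right side is at least half its conditional standard deviation with conditional probability at least $3/16$. Hence $\sqrt n\hat\theta_n$ is not tight. □

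Now let $\sigma_Y^2=\mathrm{Var}(\tilde Y)\in(0,\infty)$. Consider the designs
$$U_{ij}=s(T_i)\eta_{ij},$$
where $s$ takes values $\pm1$. The $\eta_{ij}$ are iid copies of a variable $\eta$, independent of all $(T_i,C_i)$, with mean 0, variance 1 and $|\eta|\le2$.

These are null models with uncorrelated predictors and scale $B_0$. Since $E[TW_j\mid T>t]=0$, both entries of (1.2) equal $(\tilde Y-\mu)W_j$. So the $Z_j=Z_j'$ are iid $N(0,\sigma_Y^2)$, and (A2) and (A3) hold for small $\kappa$.

Suppose that $p\to\infty$ and $\ell^3=O(n)$. Define $x\sim\sqrt{2\ell}$ by $pP\{|N(0,1)|>x\}=1$. Put
$$\epsilon_n=\frac{x}{\sigma_Y\sqrt n},\qquad\xi_i=\epsilon_n(Y_i-\bar Y)s(T_i),\qquad\psi(y)=\log Ee^{y\eta}.$$
For $\varsigma=\pm1$, define
$$D_\varsigma=\sum_i\psi(\varsigma\xi_i)-\frac{x^2}2,\qquad b=\frac{x^2E\eta^3}n\sum_i\xi_i,\qquad m_\varsigma=\tfrac12e^{D_\varsigma-\varsigma b/2},\qquad m=m_++m_- .$$

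**Lemma 9.** *If $p\to\infty$ and $\Lambda_n^0(p)=O(1)$, then $\ell^3=O(n)$, and $D_\pm$ and $b$ are $O_p(1)$. For each $t$,*
$$P\Big\{\mathrm{sign}\,\hat\theta_n=\varsigma,\ x\Big(\frac{\sqrt n|\hat\theta_n|}{\sigma_Y}-x\Big)\le t\Big\}=E\Big[\frac{m_\varsigma}m\exp(-me^{-\varsigma b/2}e^{-t})\Big]+o(1).\tag{S.14}$$

*Proof.* The first claim follows from (S.13).

*Step 1: the coefficients.* Lemma 8 and Hölder's inequality give $\mathbb P_n|Y-\tilde Y|=O_p(n^{-1/3})$, so $\bar Y-\mu=O_p(n^{-1/3})$. Put $z_i=\epsilon_n|\tilde Y_i|$. Applying Hölder's inequality to $\sum_iz_i^2|r_i^2-1|$ gives
$$\sum_i\xi_i^2-x^2=\sum_i(z_i^2-Ez_i^2)+O_p(1)\Big(\sum_iz_i^3\Big)^{2/3}+O_p(\ell n^{-1/3}).\tag{S.15}$$
We have $nE\omega(z_1)\asymp\Lambda_n^0=O(1)$, so $\sum_iz_i^3=O_p(1)$. The centered sum in (S.15) is also $O_p(1)$: the part with $z_i\le1$ has variance at most $nE\omega(z_1)$, and the rest has mean absolute value at most $2nE\omega(z_1)$. Together with Lemma 8 and $n\epsilon_n^3=O(1)$, this yields
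$$\sum_i|\xi_i|^3=O_p(1),\qquad\sum_i\xi_i^2-x^2=O_p(1).\tag{S.16}$$
Since $\psi'''$ is bounded, $D_\pm=O_p(1)$. The Cauchy–Schwarz inequality gives $b=O_p(x^3/\sqrt n)=O_p(1)$.

Condition on all $(T_i,C_i)$. By tightness and a subsequence argument, it suffices to treat nonrandom coefficients for which the quantities in (S.16) are bounded and $D_\pm,b$ converge. Let $N_j=x^{-1}\sum_i\xi_i\eta_{ij}$. The pairs $(N_j,S_j)$ are iid, $\hat j_n$ maximizes $|N_j|/S_j$, and $\sqrt n\hat\vartheta_j/\sigma_Y=N_j/S_j^2$.

*Step 2: one predictor.* Let $\Upsilon=x(\varsigma N_1-x)$. Let $P_\varsigma$ be the law obtained by exponentially tilting each $\eta_{i1}$ with parameter $\varsigma\xi_i$. Then
$$dP/dP_\varsigma=e^{-x^2/2+D_\varsigma-\Upsilon}.$$
Under $P_\varsigma$, $\Upsilon$ has mean $O(1)$ and variance $x^2+O(1)$. Its Berry–Esseen error is $O(\sum_i|\xi_i|^3/x^3)=o(1/x)$. So the measure $x\sqrt{2\pi}\,P_\varsigma(\Upsilon\in\cdot)$ converges to Lebesgue measure on bounded intervals, and is uniformly bounded on unit intervals. As $pe^{-x^2/2}/(x\sqrt{2\pi})\to1/2$, we obtain
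$$pP(\Upsilon>u)=\tfrac12e^{D_\varsigma-u}+o(1)\qquad(u\in\mathbb R).\tag{S.17}$$

Under $P_\varsigma$, $\eta_{i1}$ has mean $O(|\xi_i|)$ and second moment $1+\varsigma\xi_iE\eta^3+O(\xi_i^2)$. By Hoeffding's inequality, outside a set of $P_\varsigma$-probability at most $4e^{-cn^{1/5}}$, for some $c>0$,
$$x^2(S_1^2-1)=\varsigma b+O(x^2n^{-2/5}+x^4/n)=\varsigma b+o(1).\tag{S.18}$$
The exceptional set meets $\{\Upsilon>u\}$ in a set of $P$-probability $o(1/p)$.

*Step 3: the selection.* By (S.17), the points $(\mathrm{sign}\,N_j,\ x(|N_j|-x))$ converge, above any fixed level, to a Poisson process with intensity $\frac12e^{D_\varsigma-u}\,du$ on sign $\varsigma$. By (S.18), a point $(\varsigma,u)$ satisfies
$$x(|N_j|/S_j-x)=u-\varsigma b/2+o(1),\qquad x(|N_j|/S_j^2-x)=u-\varsigma b+o(1).$$
Hoeffding's inequality and a union bound give $\max_j|S_j^2-1|=O(\sqrt{\ell/n})=O(x^{-2})$ with probability tending to one. So a predictor whose selection score $x(|N_j|/S_j-x)$ exceeds a fixed level also has $u$ above a fixed level.

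The selection scores thus form in the limit a Poisson process with intensity $m_\varsigma e^{-u}\,du$. Its top point has sign $\varsigma$ with probability $m_\varsigma/m$, independently of its position, which has distribution function $\exp(-me^{-u})$. The slope score is that position minus $\varsigma b/2$. This proves (S.14). □

*Proof of necessity in (a).* Suppose that $\Lambda_n^0(p_n)\ge a>0$ along a subsequence, to which we restrict. Let $p\le p_n$ be the smallest dimension with $\Lambda_n^0(p)\ge a$. For each fixed dimension $\Lambda_n^0\to0$, so $p\to\infty$. Also
$$\frac{\Lambda_n^0(p)}{\Lambda_n^0(p-1)}\le\Big\{\frac{1+\log p}{1+\log(p-1)}\Big\}^{3/2}\to1,$$
so $\Lambda_n^0(p)\to a$.

Assume, for a contradiction, that the Kolmogorov distance tends to zero for each of the three designs below, in this dimension $p$. For $Q$, the probability corresponding to (S.14) tends to $\frac12\exp(-e^{-t})$. So every subsequential limit law of $(D_+,D_-,b)$ satisfies
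$$E\big[(m_\varsigma/m)\exp(-yme^{-\varsigma b/2})\big]=\tfrac12e^{-y}\qquad(y>0,\ \varsigma=\pm1).$$
Since $m_\varsigma/m>0$, uniqueness of Laplace transforms forces $me^{-\varsigma b/2}=1$ almost surely, for both signs. Hence in each design, in probability,
$$b\to0,\qquad\tfrac12(e^{D_+}+e^{D_-})\to1.\tag{S.19}$$

*Design I.* Let $\eta$ equal $2$ with probability $1/5$ and $-1/2$ otherwise, so that $E\eta^3=3/2$. Take $s(T)=\mathrm{sign}(T-\mu)$. Then
$$b=\tfrac32x^2\epsilon_n\{E|T-\mu|+o_p(1)\}.$$
By (S.19), $\ell^3=o(n)$, or equivalently $n\epsilon_n^3\to0$.

*Design II.* Let $\eta$ be Rademacher and $s(T)=\mathrm{sign}(T)$. Then (S.19) says that
$$D^0:=\sum_i\log\cosh\xi_i-x^2/2\to0\quad\text{in probability}.\tag{S.20}$$

*Design III.* Take $\eta$ from Design I and $s$ from Design II, so the $\xi_i$ are those of Design II. Comparing power series shows that
$$e^{\psi(y)+\psi(-y)}=\tfrac{17}{25}+\tfrac8{25}\cosh(5y/2)\ge\cosh^2y .$$
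Therefore $\frac12(e^{D_+}+e^{D_-})\ge e^{D^0}\cosh\{(D_+-D_-)/2\}$. By (S.19) and (S.20),
$$D_+-D_-=\sum_i\{\psi(\xi_i)-\psi(-\xi_i)\}\to0\quad\text{in probability}.$$

The odd function $\psi(y)-\psi(-y)$ is positive for $y>0$, because $\sinh2y>4\sinh(y/2)$. It is asymptotic to $y^3/2$ at zero and diverges at infinity. So it is at least $c\min(y^3,1)$ for $y\ge0$, for some $c>0$, and it is $O(|y|^3)$ everywhere.

Here $\xi_i=\epsilon_n\{|Y_i|-s(T_i)\bar Y\}$, so the negative $\xi_i$ contribute only $O_p(n\epsilon_n^3)=o_p(1)$. It follows that $\sum_i|\xi_i|^3\to0$ in probability. By Lemma 8, $\sum_iz_i^3\to0$ in probability as well. Hence $(Ee^{-z_1^3})^n\to1$, which gives
$$nE\min(z_1^3,1)\to0.\tag{S.21}$$

Finally, (S.20) and $\sum_i|\xi_i|^3\to0$ imply $\sum_i\xi_i^2-x^2\to0$ in probability. By (S.15) and $\ell^3=o(n)$,
$$\sum_i(z_i^2-Ez_i^2)\to0\quad\text{in probability}.$$
By (S.21), the centered sum of the terms $z_i^21(z_i\le1)$ has vanishing variance, and $P(\max_iz_i>1)\to0$. Therefore $nE[z_1^21(z_1>1)]\to0$. Together with (S.21), this gives $nE\omega(z_1)\to0$, contradicting $nE\omega(z_1)\asymp\Lambda_n^0(p)\to a$. □
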